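# Sharp and Dimension-Free Solution Accuracy of Root Finding for Computer Model Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the calibration of a computer model by finding roots of its mean signed residual. Jeon and Shashaani bound the squared distance from the least-squares parameter to the sample solution set by a variability term plus $O_p(n^{-1/2})$. The variability term does not vanish even for a correct model. We identify the exact limit of the distance at a regular root and bound it by a product of two misspecification measures, neither of which involves the observation noise. The excess over this limit has mean square $O(1/n)$, with an explicit dimension-free bound. For this bound the residual paths need only be continuous with a square-integrable envelope. It is optimal up to an absolute constant for every sample size, and we also obtain the sharp asymptotic constant. We then show that bisection on a fixed dataset, along a segment with one regular crossing, finds a root with mean squared error $O(1/n)$ and a normal limit. Under the same conditions, other sample roots and the least-squares estimator can converge arbitrarily slowly.

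## 1 Introduction

A computer model is useful for prediction only after its parameters have been matched to observations. Bayesian and least-squares methods are the usual tools for this task [1, 2, 3], and both can require many expensive model runs. Jeon and Shashaani [4, 5] reduce this cost by averaging the residuals before squaring them. The average has a sign, so two evaluations of opposite sign confine the search to the region between them.

This shortcut changes the problem, and its value depends on how far the solution moves. The guarantee in [5] contains the full noise variance as a constant term, and its sampling error is controlled by uniform convergence over the parameter space. Our first objective is to determine the actual size of both contributions. Our second is to show that a simple sign-guided search attains the improved sampling rate.

### 1.1 Problem Statement

Let $\mathcal D_n=\{(x_j,y_j)\}_{j=1}^n$ consist of independent copies of $(X,Y)$, with $Y\in\mathbb R^{m_y}$. The computer model is $h(X;\theta)$, where $\theta\in\Theta\subset\mathbb R^{m_\theta}$, and its residual is $R(\theta):=Y-h(X;\theta)$. The target $\bar\theta^*$ is a fixed solution of

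$$\min_{\theta\in\Theta}\ \bar f(\theta):=\frac1{m_y}\mathbb E\|R(\theta)\|^2. \tag{SP}$$

### 1.2 Signed Approximation and the Existing Bound

Put $S(\theta):=\mathbf 1^\top R(\theta)/m_y$ and $\tilde f(\theta):=\mathbb E S(\theta)$. Let $\tilde f_n$ and $\bar f_n$ be the sample versions of $\tilde f$ and $\bar f$. The signed problem and its sample version have solution sets

$$\Theta^*:=\arg\min_\Theta|\tilde f|,\qquad \Theta_n^*:=\arg\min_\Theta|\tilde f_n|.$$

As in [5], accuracy is measured by

$$d_n:=\operatorname{dist}(\bar\theta^*,\Theta_n^*).$$

Write $\delta(\theta):=\bar f(\theta)-\mathbb E S(\theta)^2$ for the spatial variability. The main result of [5, Theorem 6 and Corollary 7] is

$$d_n^2\le B^2+O_p(n^{-1/2}),\qquad B^2:=\frac{2}{\bar\ell_C}\sup_{\theta\in\Theta^*}\big(\delta(\theta)+\operatorname{Var}S(\theta)\big). \tag{1}$$

It uses $\bar\ell_C$-strong convexity of $\bar f$, a twice differentiable model, an error bound for $\tilde f$, four Lipschitz conditions, and a postulated moment bound on the sample solutions.

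### 1.3 Sample Roots and Bisection

General results on estimated solution sets rely on uniform deviation bounds [6, 7]. Bounds free of metric entropy are known for convex sample problems [8], but $|\tilde f_n|$ need not be convex. We instead trap a root by checking the sign at two points. That argument is classical [9, 10], [11, Section 7.2], and it has also been used to bound median bias [12]. We combine it with the Fuk–Nagaev inequality [13], integrated in the manner of the Hsu–Robbins theorem [14]. Our bound on the limiting distance uses the orthogonality of the model discrepancy to the model gradient [2, 3], and it has the form of a sensitivity bound for approximate moment conditions [15].

Solving a fixed sample equation is the basic step of retrospective approximation [16]. The noisy bisection methods of [17, 18] draw fresh observations as they proceed, whereas our search reuses one dataset. Standard limit theorems for sample roots assume monotonicity or a condition giving stochastic equicontinuity [10], [19, Chapter 5]. We need neither, because bisection confines its output using a bounded number of deterministic points at each scale. The closest idea is Le Cam's discretization of a preliminary estimator [19, Section 5.7].

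### 1.4 Contributions and Paper Organization

We make three contributions. First, we strengthen (1). When the nearest population root is interior and regular, we prove for every $n$ that

$$(\mathbb E d_n^2)^{1/2}\le D+\frac{\sqrt{30}\,M}{\ell\sqrt n},\qquad D^2\le\min\Big\{\frac{\rho^2\mu^2}{\tilde\ell_R^2},\ B^2-\frac{2\bar f(\bar\theta^*)}{\bar\ell_C}\Big\}. \tag{2}$$

Here $D$ is the almost sure limit of $d_n$, $M$ measures the noise, and $\ell,\tilde\ell_R$ are slopes of $\tilde f$. The factor $\mu$ vanishes for a correct model, and $\rho\le1$ vanishes for a model with a free intercept. In either case $\mathbb E d_n^2=O(1/n)$, while (1) gives a constant plus $O_p(n^{-1/2})$. The first inequality in (2) needs no convexity of $\bar f$ and no differentiability of the model. A separate bound improves (1) without the condition on the nearest root.

Second, we prove finite-sample bounds and a central limit theorem for the root found by bisection. Third, we prove a matching lower bound, and we show that neither least squares nor a pair of signed equations has a comparable guarantee.

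Section 2 gives the accuracy bounds, and Section 3 treats bisection. Section 4 contains the lower bounds and examples, and Section 5 concludes. The longer proofs are in the appendices.

### List of Notations

| Symbol | Meaning |
|---|---|
| $\varepsilon_n=\tilde f_n-\tilde f$ | sampling error |
| $F=\sup_\Theta\lvert S-\tilde f\rvert$, $\ M^2=\mathbb EF^2$ | noise envelope and its second moment |
| $\sigma^2=\sup_\Theta\operatorname{Var}S$ | largest pointwise variance, taken to be positive |
| $D$, $\bar D$ | distances from $\bar\theta^*$ to the nearest and farthest points of $\Theta^*$ |
| $\bar r$ | distance from $\bar\theta^*$ to the farthest point of $\Theta$ |
| $J_h(\theta)$ | Jacobian of $h(X;\cdot)$ |
| $x_+$ | $\max\{x,0\}$ |

## 2 Solution Accuracy of the Signed Approximation

In this section we bound the sampling error first and the population gap second. The following conditions hold throughout the paper.

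**Assumption 1 (Continuity and Integrability).**

(a) $\Theta$ is compact and convex, and $h$ is measurable in $x$ and continuous in $\theta$.

(b) $\mathbb E\sup_\Theta\|R(\theta)\|^2<\infty$.

These conditions are also used in [5], where convexity of $\Theta$ is implicit in strong convexity over $\Theta$. They make $\bar f$ and $\tilde f$ continuous and give $\sigma\le M<\infty$.

The sampling error is governed by how far $\tilde f$ moves in both directions near $\bar\theta^*$.

**Definition 1 (Sign Margin).** Let $\Theta(r):=\{\theta\in\Theta:\|\theta-\bar\theta^*\|\le r\}$. The sign margin at radius $r$ is

$$a(r):=\min\Big\{\max_{\Theta(r)}\tilde f,\ \max_{\Theta(r)}(-\tilde f)\Big\}.$$

We say that the margin has *slope $\ell>0$ beyond $D_0\in[0,\bar r]$* if $a(D_0+u)\ge\ell u$ for $0<u\le\Delta:=\bar r-D_0$.

We need a deviation bound only at single parameter values. Define the nonincreasing function

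$$\psi_n(t):=\min\Big\{1,\ \frac{\sigma^2}{nt^2},\ n\,\mathbb P\Big(F>\frac{nt}2\Big)+\Big(\frac{2e\sigma^2}{nt^2}\Big)^2\Big\},\qquad t>0.$$

**Lemma 1 (Pointwise Deviations).** For all $\theta\in\Theta$ and $t>0$, both $\mathbb P(\varepsilon_n(\theta)\ge t)$ and $\mathbb P(\varepsilon_n(\theta)\le-t)$ are at most $\psi_n(t)$. Moreover, $n\psi_n(t)\to0$ for fixed $t$, and

$$\int_0^\infty2t\psi_n(t)\,dt\le\frac{15M^2}{n},\qquad \lim_{z\to\infty}\sup_{n\ge1}\ n\int_{z/\sqrt n}^\infty2t\psi_n(t)\,dt=0. \tag{3}$$

The proof is in Appendix A. We can now state the main result.

**Theorem 2 (Dimension-Free Solution Accuracy Bound).** Under Assumption 1, the following hold for every $n\ge1$.

(a) $\mathbb P(d_n>r)\le2\psi_n(a(r))$ whenever $a(r)>0$, and

$$\mathbb E\big[a(d_n)_+^2\big]\le\frac{30M^2}{n}.$$

(b) If the margin has slope $\ell$ beyond $D_0$, then

$$\mathbb E\big[(d_n-D_0)_+^2\big]\le30\,\Gamma_n,\qquad \Gamma_n:=\min\Big\{\Delta^2,\ \frac{M^2}{n\ell^2},\ \frac{\sigma^2}{n\ell^2}\log\Big(e+\frac{n\ell^2\Delta^2}{\sigma^2}\Big)\Big\}.$$

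*Proof.* Suppose $a(r)>0$. Choose deterministic points $\theta_\pm\in\Theta(r)$ with $\pm\tilde f(\theta_\pm)\ge a(r)$. By Lemma 1, we have $\tilde f_n(\theta_+)>0>\tilde f_n(\theta_-)$ outside an event of probability at most $2\psi_n(a(r))$. In that case $\tilde f_n$ has a root on the segment between the two points. This root belongs to $\Theta_n^*\cap\Theta(r)$, which proves the first claim.

By convexity, $r\mapsto\Theta(r)$ is 1-Lipschitz in the Hausdorff distance. Hence $a$ is continuous. It is also nondecreasing, with $a(0)\le0$. For $0<t<a(\bar r)$, choose $r$ with $a(r)=t$. Then

$$\mathbb P(a(d_n)>t)\le\mathbb P(d_n>r)\le2\psi_n(t).$$

For $t\ge a(\bar r)$ the left side is zero. Integrating against $2t\,dt$ and using (3) completes (a).

For (b), the first claim gives

$$\mathbb E(d_n-D_0)_+^2\le\int_0^\Delta2u\min\{1,2\psi_n(\ell u)\}\,du.$$

This is at most $\Delta^2$, and by (3) it is at most $30M^2/(n\ell^2)$. With $v=2\sigma^2/(n\ell^2)$, it is also at most

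$$\int_0^\Delta2u\min\{1,v/u^2\}\,du\le v\big(1+(\log(\Delta^2/v))_+\big),$$

which is at most four times the third entry of $\Gamma_n$. ∎

Theorem 2 depends on the model only through its mean function and the size of its noise. No covering number or modulus of continuity of the paths appears. To compare it with (1), we collect the relevant hypotheses of [5] in a weakened form. Each is used only where it is cited.

**Assumption 2 (Regularity Conditions for the Comparison).**

(a) $\tilde f$ has a root, and $|\tilde f(\theta)|\ge\tilde\ell_R\operatorname{dist}(\theta,\Theta^*)$ on $\Theta$ for some $\tilde\ell_R>0$.

(b) $h(X;\cdot)$ is continuously differentiable, and $\mathbb E\sup_\Theta\|J_h^\top R\|<\infty$. The gradient $\nabla(S^2)$ is integrable at one point and has an integrable Lipschitz constant $L$.

(c) $\bar f(\theta)-\bar f(\bar\theta^*)\ge\frac12\bar\ell_C\|\theta-\bar\theta^*\|^2$ on $\Theta$ for some $\bar\ell_C>0$.

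In [5], condition (c) is deduced from their Assumption 1. We assume it directly because that deduction can fail. The model $h(\theta)=(\cos\theta,\sin\theta)^\top$ with $Y=0$ satisfies their assumption with $U=0$ and $\bar u=1$, yet $\bar f$ is constant.

**Assumption 3 (Regular Nearest Root).** Some root $\theta^*$ of $\tilde f$ with $\|\theta^*-\bar\theta^*\|=D$ lies in the interior of $\Theta$. The function $\tilde f$ is differentiable there, with $\beta:=\|\nabla\tilde f(\theta^*)\|>0$.

Under Assumption 3, put $v^*:=\nabla\tilde f(\theta^*)/\beta$ and choose $r_0>0$ so that

$$\theta^*\pm uv^*\in\Theta\quad\text{and}\quad\pm\tilde f(\theta^*\pm uv^*)\ge\beta u/2\qquad(0\le u\le r_0). \tag{4}$$

**Proposition 3 (Verification of the Margin).**

(a) Under Assumption 3, the margin has slope $\ell=\beta r_0/(2\bar r)$ beyond $D$.

(b) Under Assumption 2(a), if $\tilde f$ takes both signs, the margin has slope $\min\{\tilde\ell_R,a(\bar r)/\bar r\}$ beyond $\bar D$.

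(c) Under Assumption 2(a) and (b), if $\tilde f\not\equiv0$, then $\tilde f$ is differentiable at every interior root, with gradient norm at least $\tilde\ell_R$.

The proof is in Appendix B. By part (c), Assumption 3 adds only two things to the hypotheses of [5]: a nearest root is interior, and $\tilde f$ is not identically zero.

We next bound the population gap. Equip random output vectors with the inner product $\langle A,A'\rangle:=\mathbb E[A^\top A']/m_y$ and its norm $\|\cdot\|_P$, so that $\|\mathbf 1\|_P=1$.

**Definition 2 (Discrepancy and Intercept Defect).** Let $b:=\mathbb E[Y\mid X]-h(X;\bar\theta^*)$ and $\mu:=\|b\|_P$. If Assumption 2(b) holds and $\bar\theta^*$ is interior, let

$$\rho:=\inf_{v\in\mathbb R^{m_\theta}}\|\mathbf 1-J_h(\bar\theta^*)v\|_P\in[0,1].$$

Otherwise let $\rho:=1$.

Thus $\mu=0$ when the model contains the regression function. Also, $\rho=0$ when some parameter direction at an interior optimum shifts all outputs by the same nonzero constant. If the random numbers of a stochastic simulator are included in $X$, their effect is part of $\mu$.

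**Theorem 4 (Population Gap).** Under Assumption 2(a),

$$D\le\frac{\rho\mu}{\tilde\ell_R}.$$

If Assumption 2(c) also holds, then $D^2\le\bar D^2\le B^2-2\bar f(\bar\theta^*)/\bar\ell_C$.

*Proof.* Conditioning on $X$ gives $\tilde f(\bar\theta^*)=\langle\mathbf 1,b\rangle$, so $|\tilde f(\bar\theta^*)|\le\mu$. Suppose that Assumption 2(b) holds and $\bar\theta^*$ is interior. Differentiation under the expectation gives $\mathbb E[J_h(\bar\theta^*)^\top R(\bar\theta^*)]=0$. Since $J_h$ is a function of $X$, every $v$ with $\|J_h(\bar\theta^*)v\|_P<\infty$ satisfies

$$\tilde f(\bar\theta^*)=\langle\mathbf 1-J_h(\bar\theta^*)v,\ b\rangle.$$

In all cases, therefore, $\tilde\ell_RD\le|\tilde f(\bar\theta^*)|\le\rho\mu$. At any root, $\bar f=\delta+\operatorname{Var}S$, and Assumption 2(c) gives the second claim. ∎

**Corollary 5 (Limit and Convergence Rate of Solution Accuracy).** Under Assumption 3, $d_n\to D$ almost surely. With $\ell$ as in Proposition 3(a),

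$$(\mathbb Ed_n^2)^{1/2}\le D+\frac{\sqrt{30}\,M}{\ell\sqrt n}\quad\text{for all }n,\qquad \limsup_{n\to\infty}\ n\,\mathbb E(d_n-D)_+^2\le\frac{\operatorname{Var}S(\theta^*)}{\beta^2}.$$

In particular, suppose that Assumption 2(a) and (b) hold, $\tilde f\not\equiv0$, $\bar\theta^*$ is interior, and $\rho\mu=0$. Then Assumption 3 holds automatically, and

$$\mathbb Ed_n^2\le\frac{\operatorname{Var}S(\bar\theta^*)+o(1)}{n\,\tilde\ell_R^2}.$$

The proof is in Appendix D. Together with Theorem 4, this proves (2). The next result covers boundary roots and residuals that do not change sign. It applies to every sample solution, and its constant may depend on the dimension.

**Proposition 6 (Accuracy of Every Sample Solution).** Under Assumption 2(a) and (b),

$$\mathbb E\max_{\theta\in\Theta_n^*}\operatorname{dist}(\theta,\Theta^*)^2=O(1/n),\qquad\text{and hence}\qquad \mathbb E\max_{\theta\in\Theta_n^*}\big(\|\theta-\bar\theta^*\|-\bar D\big)_+^2=O(1/n).$$

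The proof is in Appendix B. The first estimate is the moment bound postulated in [5, Assumption 3], which is therefore redundant.

The second estimate improves (1) whenever Assumption 2 holds. If $\bar f(\bar\theta^*)>0$, then $\bar D<B$ by Theorem 4, so $\mathbb Ed_n^2<B^2$ for all large $n$, with no remainder. If $\bar f(\bar\theta^*)=0$, then $R(\bar\theta^*)=0$ and $d_n=0$ almost surely.

## 3 Calibration with Sample-Path Bisection

Theorem 2 shows that an accurate sample root exists. Under Assumption 1 alone there may also be many inaccurate ones. In this section we show that bisection avoids them, even though it reuses the same observations at every step.

Fix $\theta_a,\theta_b\in\Theta$ with $\tilde f(\theta_a)>0>\tilde f(\theta_b)$. Let $\gamma:[0,\lambda]\to\Theta$ parametrize the segment from $\theta_a$ to $\theta_b$ by arc length. Write $g=\tilde f\circ\gamma$ and $g_n=\tilde f_n\circ\gamma$.

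**Algorithm 1 (Sample-Path Bisection).**

1. Set $[l_0,u_0]=[0,\lambda]$.
2. Given $[l_k,u_k]$, evaluate $g_n$ at the midpoint. Keep the right half if the value is positive, and the left half otherwise.
3. Let $\hat s_n$ be the common limit of the endpoints, and return $\hat\theta_n=\gamma(\hat s_n)$.

Stopping after $k$ evaluations changes the output by at most $\lambda2^{-k}$. If $g_n(0)>0>g_n(\lambda)$, then continuity makes $\hat\theta_n$ a root of $\tilde f_n$. By Lemma 1,

$$\mathbb P(\hat\theta_n\notin\Theta_n^*)=o(1/n). \tag{5}$$

**Theorem 7 (Accuracy of the Bisection Root).**

(a) If Assumption 2(a) holds and $\tilde f$ is $\tilde\ell_E$-Lipschitz, then

$$\big(\mathbb E\operatorname{dist}(\hat\theta_n,\Theta^*)^2\big)^{1/2}\le\frac1{\tilde\ell_R}\Big(M\sqrt{\frac{8\log(4n)}n}+\frac{\tilde\ell_E\lambda}n\Big).$$

(b) Suppose instead that there are $s^*\in(0,\lambda)$ and $\ell>0$ with $g(s)(s^*-s)\ge\ell(s-s^*)^2$ on $[0,\lambda]$. Then

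$$\mathbb E(\hat s_n-s^*)^2\le\frac{520M^2}{n\ell^2}.$$

(c) If, in addition to the hypothesis of (b), $g'(s^*)=-\beta$ exists, then

$$\sqrt n(\hat s_n-s^*)-\sqrt n\,g_n(s^*)/\beta\to0\quad\text{in }L^2.$$

In particular, $\sqrt n(\hat s_n-s^*)$ converges to $\mathcal N(0,\operatorname{Var}S(\gamma(s^*))/\beta^2)$ in distribution and in second moment.

The proof is in Appendix C. Part (a) applies to any bracket in any dimension, and it bounds the excess of $\|\hat\theta_n-\bar\theta^*\|$ over $\bar D$. When $m_\theta=1$ and $\tilde f$ has a single root, at which it changes sign, Assumption 2(a) gives the hypothesis of (b) with $\ell=\tilde\ell_R$. The computed parameter itself then satisfies

$$\big(\mathbb E|\hat\theta_n-\bar\theta^*|^2\big)^{1/2}\le\frac{\rho\mu+23M/\sqrt n}{\tilde\ell_R}.$$

## 4 Lower Bounds and Examples

### 4.1 Sharpness of the Sampling Error

All three regimes of $\Gamma_n$ occur, including the logarithmic one.

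**Theorem 8 (Matching Lower Bound).** Fix $n,m_\theta\ge1$, $D_0\ge0$, $\Delta,\ell>0$ and $0<\sigma_0\le M_0$. There is a model satisfying Assumptions 1, 2(a), 2(c) and 3, with $D=D_0$, $\bar r=D_0+\Delta$, $\sigma\le\sigma_0$, $M\le M_0$ and margin slope $\ell$ beyond $D_0$, for which

$$\mathbb E(d_n-D_0)_+^2\ge\Gamma_n/204.$$

Here $\Gamma_n$ is evaluated at $(\sigma_0,M_0)$.

The proof is in Appendix E. Since $\Gamma_n$ is nondecreasing in $\sigma$ and $M$, Theorems 2 and 8 determine the worst case over this class up to an absolute constant.

The asymptotic constant in Corollary 5 is attained as well. For $h=\beta\theta$ on $[-1,1]$ and $Y\sim\mathcal N(0,\sigma^2)$, we have $d_n=\min\{|\bar Y_n|/\beta,1\}$, where $\bar Y_n$ is the sample mean.

### 4.2 Sharpness of the Population Gap

Let $X$ and $Z$ be independent uniform signs. For $\rho\in[0,1)$ and $\mu,\nu\ge0$, put

$$h(X;\theta)=\theta\big(\sqrt{1-\rho^2}+\rho X\big),\qquad Y=\mu\big(\rho-\sqrt{1-\rho^2}\,X\big)+\nu Z,$$

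on a sufficiently large interval. Then

$$\bar f(\theta)=\theta^2+\mu^2+\nu^2,\qquad\tilde f(\theta)=\rho\mu-\theta\sqrt{1-\rho^2}.$$

The constants $\rho$ and $\mu$ agree with Definition 2. With $\tilde\ell_R=\sqrt{1-\rho^2}$ and $\bar\ell_C=2$, every inequality in Theorem 4 is an equality. By contrast, $B^2=D^2+\mu^2+\nu^2$ grows without bound with the noise level.

Further examples follow from a general construction. Take any continuous process $S$ with a square-integrable envelope, generated by $X$, and any $\theta_0\in\Theta$. Set $m_y=2$, $Y=0$ and

$$h=-(S+Q,\ S-Q)^\top,\qquad Q(\theta):=\big(C+\|\theta-\theta_0\|^2-\mathbb ES(\theta)^2\big)^{1/2}, \tag{6}$$

where $C>\max_\Theta\mathbb ES^2$. The signed residual is $S$, and $\bar f(\theta)=C+\|\theta-\theta_0\|^2$.

This construction shows that the interior condition in Assumption 3 cannot be dropped. Take $\Theta=[0,1]$, $\theta_0=0$ and $S(\theta)=\theta(1/2-\theta)+X$, with $X$ standard normal. Assumption 2 holds and $D=0$. However, $d_n\ge1/2=\bar D$ whenever the sample mean of $X$ is positive, which has probability $1/2$.

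### 4.3 Comparison with Least Squares and Vector Root Finding

**Proposition 9 (Separation from Other Sample Solutions).**

(a) For every sequence $c_n\downarrow0$, there is a bounded, correctly specified model with $m_\theta=m_y=1$ that satisfies Assumptions 1, 2(a), 2(c) and 3 and has the following properties. The bisection root satisfies $n\mathbb E|\hat\theta_n-\bar\theta^*|^2\to1$. With probability tending to one, every minimizer of $\bar f_n$, and some point of $\Theta_n^*$, is at distance at least $c_n$ from $\bar\theta^*$.

(b) For every $n$, there is a model with $\Theta=[-1,1]^2$, $m_y=2$, $\bar\theta^*=0$ and $\mathbb ER(\theta)=-\theta$, in which each component of $R-\mathbb ER$ is bounded by one, such that $\mathbb Ed_n^2\le60/n$. Nevertheless, the unique point at which both components of the sample mean residual vanish has norm at least one.

The proof is in Appendix F. The constructions use overfitting devices familiar from learning theory [20] and adaptive data analysis [21]. They show that reducing the residual to one signed scalar can help statistically as well as computationally.

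## 5 Conclusion

At a regular root, the accuracy of signed-residual calibration splits into a population gap, controlled by misspecification, and a sampling error whose worst-case mean square is of order $\Gamma_n$. Observation noise affects only the second part.

Two limitations remain. First, $d_n$ measures the distance to the nearest sample solution, as it does in [5]. When $m_\theta\ge2$, the roots typically form a hypersurface. By (6), the signed residual alone does not determine which of them is nearest to $\bar\theta^*$, so our guarantees for an arbitrary returned root involve $\bar D$. Second, we have not shown that the logarithm in Theorem 7(a) is necessary for general brackets.

## Appendix A. Proof of the Pointwise Deviation Bounds

This section proves Lemma 1. The second entry of $\psi_n$ is Chebyshev's inequality. For the third, we recall the Fuk–Nagaev argument.

Let $\xi_1,\dots,\xi_n$ be independent copies of $S(\theta)-\tilde f(\theta)$ or of its negative. Put $x=nt$, $y=x/2$ and $\xi_j'=\min\{\xi_j,y\}$. Then $\mathbb E\xi_j'\le0$ and $\mathbb E\xi_j'^2\le\sigma^2$. Since $(e^u-1-u)/u^2$ is increasing, for $s>0$ we have

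$$\mathbb Ee^{s\xi_j'}\le1+\frac{\sigma^2}{y^2}(e^{sy}-1-sy)\le\exp\Big(\frac{\sigma^2}{y^2}(e^{sy}-1)\Big).$$

Choose $s$ so that $e^{sy}=1+xy/(n\sigma^2)$. Markov's inequality gives

$$\mathbb P\Big(\sum_j\xi_j'\ge x\Big)\le e^{-sx+x/y}=e^2\Big(1+\frac{xy}{n\sigma^2}\Big)^{-2}\le\Big(\frac{2e\sigma^2}{nt^2}\Big)^2.$$

The truncation changes the sum with probability at most $n\mathbb P(F>y)$. This proves the tail bound. Since $\mathbb EF^2<\infty$, we have $n^2\mathbb P(F>nt/2)\to0$, and hence $n\psi_n(t)\to0$.

With $c=2e\sigma^2/n$,

$$\int_0^\infty2t\,n\mathbb P(F>nt/2)\,dt=\frac{4M^2}n,\qquad\int_0^\infty2t\min\{1,c^2/t^4\}\,dt=2c.$$

The first part of (3) follows because $4+4e<15$. The same computation gives

$$n\int_{z/\sqrt n}^\infty2t\psi_n(t)\,dt\le4\,\mathbb E[F^2;\,F>z/2]+\frac{4e^2\sigma^4}{z^2},$$

which proves the second part. ∎

## Appendix B. Proofs of the Margin Conditions and the Bound for Every Solution

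**Proof of Proposition 3.** (a) The segment in (4) lies in a ball of radius $\bar r$, so $r_0\le\bar r$. For $0<u\le\bar r-D$, (4) gives

$$a(D+u)\ge\tfrac12\beta\min\{u,r_0\}\ge\frac{\beta r_0u}{2\bar r}.$$

(b) Let $\ell$ be the stated slope, and let $0<u\le\bar r-\bar D$. Since $\ell u\le a(\bar r)$ and $\Theta$ is connected, $\tilde f$ takes both values $\pm\ell u$. By Assumption 2(a), points with these values lie within $u$ of $\Theta^*$. They therefore belong to $\Theta(\bar D+u)$.

(c) We first show that $\tilde f$ is $C^1$ in the interior, using the argument behind Glaeser's inequality for nonnegative functions. Let $\theta$ be at distance more than $r$ from the boundary, and put $H=1+\sup_\Theta|S|$. Taylor's inequality in the steepest descent direction of $S^2$ gives

$$0\le S(\theta)^2-2s|S(\theta)|\,\|\nabla S(\theta)\|+Ls^2/2\qquad(0\le s\le r).$$

If $S(\theta)\ne0$, the choice $s=r|S(\theta)|/H$ yields

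$$\|\nabla S(\theta)\|\le\frac H{2r}+\frac{Lr}4.$$

A zero of $S$ either has zero gradient or is a limit of points where $S\ne0$, so the bound holds there too. The right side is integrable. Dominated convergence now shows that $\tilde f$ is $C^1$ in the interior.

Suppose that an interior root $\theta^\circ$ is a limit of non-roots $\theta_k$. Let $z_k$ be a root nearest to $\theta_k$, so that $z_k\to\theta^\circ$. Assumption 2(a) gives

$$|\tilde f(\theta_k)-\tilde f(z_k)|\ge\tilde\ell_R\|\theta_k-z_k\|.$$

By the mean value theorem and continuity of the gradient, $\|\nabla\tilde f(\theta^\circ)\|\ge\tilde\ell_R$.

It remains to show that the open set $O$ of interior points near which $\tilde f$ vanishes identically is empty. An interior limit point of $O$ is a root with zero gradient. By the preceding paragraph it is not a limit of non-roots, so it belongs to $O$. Thus $O$ is both open and closed in the connected interior of $\Theta$. If $O$ were nonempty, $\tilde f$ would vanish on that interior and hence on $\Theta$, a contradiction. ∎

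**Proof of Proposition 6.** For $\theta\in\Theta_n^*$ and any root $\theta^\circ$ of $\tilde f$,

$$\tilde\ell_R\operatorname{dist}(\theta,\Theta^*)\le|\tilde f_n(\theta)|+|\varepsilon_n(\theta)|\le|\varepsilon_n(\theta^\circ)|+|\varepsilon_n(\theta)|.$$

It therefore suffices to prove $\mathbb E\sup_\Theta\varepsilon_n^2=O(1/n)$.

By Assumption 2(b), $\Lambda:=\sup_\Theta\|\nabla(S^2)\|$ is integrable. We claim that

$$|S(\theta)-S(\theta')|^2\le2\Lambda\|\theta-\theta'\|.$$

If the two values have the same sign, the left side is at most $|S(\theta)^2-S(\theta')^2|$, and the claim follows. Otherwise $S$ vanishes at some point $z$ of the segment, and the left side is at most

$$2S(\theta)^2+2S(\theta')^2\le2\Lambda\big(\|\theta-z\|+\|z-\theta'\|\big).$$

Thus $S$ is $\frac12$-Hölder with a square-integrable constant on a bounded Euclidean set. Its $L^2$ bracketing numbers consequently grow polynomially [22, Theorem 2.7.11]. For a class with a finite $L^2$ bracketing entropy integral and a square-integrable envelope, the supremum of the empirical process has a second moment bounded in $n$ [22, Theorems 2.14.2 and 2.14.5]. This is the required estimate. ∎

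## Appendix C. Proof of the Bisection Bounds

This section proves Theorem 7. Write $w_k=\lambda2^{-k}$, and call the multiples of $w_k$ in $[0,\lambda]$ the level-$k$ grid. Abbreviate $\varepsilon_n(\gamma(s))$ to $\varepsilon_n(s)$. By construction,

$$l_k>0\ \Rightarrow\ g_n(l_k)>0,\qquad u_k<\lambda\ \Rightarrow\ g_n(u_k)\le0. \tag{7}$$

**(a)** Choose $k$ with $n\le2^k<2n$. The level-$k$ grid has at most $2n$ points. Let $T$ be the maximum of $|\varepsilon_n|$ over them.

Nemirovski's inequality in its type-2 form [23] states that independent centered vectors $\xi_j\in\mathbb R^N$ satisfy

$$\mathbb E\Big\|\sum_j\xi_j\Big\|_\infty^2\le8\log(2N)\sum_j\mathbb E\|\xi_j\|_\infty^2.$$

Hence $\mathbb ET^2\le8M^2\log(4n)/n$. By (7) and $g(0)>0>g(\lambda)$, we have $g(l_k)\ge-T$ and $g(u_k)\le T$. Therefore $|g(\hat s_n)|\le T+\tilde\ell_E\lambda/n$, and Assumption 2(a) completes the proof.

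**(b)** Suppose that $\hat s_n>s^*$. Let $k$ be the first level with $l_k-s^*\ge w_k$. Such a level exists, and $k\ge1$. By minimality, $l_{k-1}-s^*<2w_k$, and so

$$w_k\le l_k-s^*<3w_k.$$

For $i=1,2$, the interval $s^*+[iw_k,(i+1)w_k)$ contains at most one point $p_{k,i}$ of the level-$k$ grid. These points are deterministic. If $l_k=p_{k,i}$, then (7) and the hypothesis on $g$ give

$$\varepsilon_n(p_{k,i})\ge i\ell w_k,\qquad\hat s_n-s^*\le(i+2)w_k.$$

Summing over $k$ and $i$ and applying Lemma 1, we obtain for every $x\ge0$

$$\begin{aligned}\mathbb E\big[(\hat s_n-s^*)^2;\ \hat s_n-s^*>x\big]&\le\sum_{k\ge1:\,w_k>x/4}\big(9w_k^2\psi_n(\ell w_k)+16w_k^2\psi_n(2\ell w_k)\big)\\&\le13\sum_{k\ge0:\,w_k>x/4}w_k^2\psi_n(\ell w_k).\end{aligned}$$

Since $\psi_n$ is nonincreasing,

$$w^2\psi_n(\ell w)\le\frac43\int_{w/2}^w2y\psi_n(\ell y)\,dy.$$

The case $\hat s_n<s^*$ is symmetric, with $u_k$ in place of $l_k$. Adding the two cases gives

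$$\mathbb E\big[(\hat s_n-s^*)^2;\ |\hat s_n-s^*|>x\big]\le\frac{104}{3\ell^2}\int_{\ell x/8}^\infty2t\psi_n(t)\,dt. \tag{8}$$

Taking $x=0$ and using (3) proves (b).

**(c)** The hypothesis of (b) gives $g(s^*)=0$ and $\beta\ge\ell$. Put $Z_n=\sqrt n\,\varepsilon_n(s^*)=\sqrt n\,g_n(s^*)$, and fix $K,\kappa>0$. For large $n$, choose $k$ with $\kappa/2<\sqrt n\,w_k\le\kappa$. Let $P_n$ be the set of level-$k$ grid points within $(K+\kappa)/\sqrt n$ of $s^*$. Its size is bounded in $n$.

Path continuity and dominated convergence give

$$\max_{p\in P_n}\mathbb E\big(\sqrt n\,\varepsilon_n(p)-Z_n\big)^2\le\max_{p\in P_n}\mathbb E\big(S(\gamma(p))-S(\gamma(s^*))\big)^2\to0.$$

Combining this with the differentiability of $g$ at $s^*$ and a union bound,

$$\max_{p\in P_n}\big|\sqrt n\,g_n(p)-Z_n+\beta\sqrt n(p-s^*)\big|=o_p(1).$$

On the event $\sqrt n|\hat s_n-s^*|\le K$, both $l_k$ and $u_k$ belong to $P_n$, which lies in $(0,\lambda)$ for large $n$. By (7),

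$$\beta\sqrt n(l_k-s^*)-o_p(1)\le Z_n\le\beta\sqrt n(u_k-s^*)+o_p(1).$$

On that event, therefore, $|\sqrt n(\hat s_n-s^*)-Z_n/\beta|\le\kappa+o_p(1)$. By (b), its complement has probability at most $520M^2/(\ell K)^2$. Letting $K\to\infty$ and $\kappa\to0$ proves convergence in probability.

By (3) and (8), the variables $n(\hat s_n-s^*)^2$ are uniformly integrable. So are the $Z_n^2$, since $Z_n$ converges in distribution and has the same second moment as its limit. Convergence in $L^2$ follows, and the central limit theorem for $Z_n$ gives the last assertion. ∎

## Appendix D. Proof of the Limit and Convergence Rate

This section proves Corollary 5. A process with continuous paths on a compact set and an integrable envelope satisfies the uniform strong law [19, Example 19.8]. Thus $\sup_\Theta|\varepsilon_n|\to0$ almost surely.

On this event, every limit point of a sequence of sample solutions lies in $\Theta^*$, so $\liminf d_n\ge D$. For each $u\in(0,r_0]$, (4) shows that $\tilde f_n$ eventually has opposite signs at $\theta^*\pm uv^*$. Hence $\limsup d_n\le D+u$, and $d_n\to D$.

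The finite-sample bound follows from Theorem 2(b), Proposition 3(a) and Minkowski's inequality.

For the asymptotic bound, apply Algorithm 1 to the segment from $\theta^*+r_0v^*$ to $\theta^*-r_0v^*$. By (4), Theorem 7(c) applies. Using (5),

$$n\,\mathbb E(d_n-D)_+^2\le n\,\mathbb E\|\hat\theta_n-\theta^*\|^2+n\bar r^2\,\mathbb P(\hat\theta_n\notin\Theta_n^*)\to\frac{\operatorname{Var}S(\theta^*)}{\beta^2}.$$

In the final case of the corollary, Theorem 4 gives $D=0$. Proposition 3(c) then verifies Assumption 3 with $\theta^*=\bar\theta^*$ and $\beta\ge\tilde\ell_R$. ∎

## Appendix E. Proof of the Matching Lower Bound

This section proves Theorem 8. By rescaling $S$, we may take $\ell=1$. Let $\Theta$ be the ball of radius $D_0+\Delta$ about the origin. Put $x=[\theta]_1-D_0$, where $[\theta]_1$ is the first coordinate, and put $\tau=\sigma_0/\sqrt n$.

We take $S(\theta)=-x+\xi(x)$ with $\xi$ centered and continuous, and we realize it through (6) with $\theta_0=0$. Then $D=D_0$ and $a(D_0+u)=u$, and the listed assumptions hold. Every point of $\Theta$ satisfies $\|\theta\|-D_0\ge x$.

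**Case 1: $\Delta<2\tau$.** Let $\xi\sim\mathcal N(0,\sigma_0^2)$ be constant in $x$. Its sample mean exceeds $\tau$ with probability more than $0.15$. On this event, every sample solution has $x\ge\min\{\tau,\Delta\}\ge\Delta/2$. Hence

$$\mathbb E(d_n-D_0)_+^2\ge0.15\,\Delta^2/4\ge\Gamma_n/204.$$

**Case 2: $\Delta\ge2\tau$.** Put

$$K=\big\lfloor\min\{M_0^2/\sigma_0^2,\ \log_2(\Delta/\tau)\}\big\rfloor\ge1.$$

We have $\lfloor y\rfloor\ge y/2$ for $y\ge1$, and $\log(e+y^2)\le2\log_2y$ for $y\ge2$. Therefore $K\tau^2\ge\Gamma_n/4$.

For $0\le k<K$, let $Z$ equal $z_k=2^k\tau$ with probability $p_k=4^{-k}/(24n)$, and let $Z=0$ otherwise. Then

$$\mathbb P(Z>0)\le\frac1{18n},\qquad\mathbb EZ^2=\frac{K\tau^2}{24n}.$$

Set $\varphi_0=0$. For $z\ge\tau$, define the continuous function

$$\varphi_z(x)=\begin{cases}\max\{x,\tau\},&x\le z,\\(2z-x)_+,&x\ge z.\end{cases}$$

Let $\xi(x)=2n\,\zeta\,\varphi_Z(x)$, where $\zeta$ is an independent uniform sign. Its envelope is $2nZ$, so $M^2=K\sigma_0^2/6\le M_0^2$.

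With $y=\max\{x,\tau\}$, we have $\varphi_z(x)\le y\,1\{z>y/2\}$. Consequently,

$$\operatorname{Var}\xi(x)\le4n^2y^2\,\frac{\tau^2}{24n}\sum_{k:\,z_k>y/2}z_k^{-2}\le4n^2y^2\,\frac{\tau^2}{24n}\cdot\frac{16}{3y^2}=\frac89\sigma_0^2.$$

Consider the event that observation $j$ is the only one with $Z_j>0$, and that $\zeta_j=1$. On this event, $\tilde f_n=-x+2\varphi_{Z_j}(x)$. This function is positive for $x\le Z_j$ and negative at $x=2Z_j\le\Delta$. Sample roots therefore exist, and all of them have $x>Z_j$.

These events are disjoint for different $j$, so

$$\mathbb E(d_n-D_0)_+^2\ge\frac n2\Big(1-\frac1{18n}\Big)^{n-1}\mathbb EZ^2\ge\frac{17K\tau^2}{864}\ge\frac{\Gamma_n}{204}.\qquad∎$$

## Appendix F. Proof of the Separation Results

This section proves Proposition 9.

**(a)** Let $\Theta=[-1,1]$. Let $X$ be uniform on $[0,1]$, and let $\zeta_1(X),\zeta_2(X),\dots$ be the independent signs given by its binary digits. Let $Y$ be an independent uniform sign.

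Choose $t_i$ strictly decreasing to zero, with $t_0=1/2$, $t_1\le1/9$, and

$$t_{4^n}\ge\max\{6c_n,n^{-1/4}\}\quad\text{for all large }n.$$

Define $\zeta(X;\theta)$ to be zero outside $(0,t_0)$, equal to $\zeta_i(X)$ at $t_i$ for $i\ge1$, and linear between consecutive nodes. Put

$$h(X;\theta)=\theta\big(1+2\zeta(X;\theta)\big).$$

The bound $|h|\le3|\theta|$ gives continuity at zero. We have $\tilde f(\theta)=-\theta$ and $\bar f(\theta)\ge1+\theta^2$, with $\bar f(0)=1$. Thus $\bar\theta^*=0$, $\mu=0$, and the listed assumptions hold. Theorem 7(c) gives $n\mathbb E\hat\theta_n^2\to1$.

Conditionally on the responses, each prescribed sign vector occurs among the vectors $(\zeta_i(x_j))_{j\le n}$, $1\le i\le4^n$, with probability at least $1-e^{-2^n}$. Hence, with probability tending to one, $|\bar Y_n|<n^{-1/4}$ and there are $i,i'\le4^n$ such that $\zeta_i(x_j)=y_j$ and $\zeta_{i'}(x_j)=-1$ for all $j$.

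On this event,

$$\bar f_n(t_i)\le1-2t_i(\bar Y_n+2)+9t_i^2\le1-t_i,$$

while $\bar f_n(\theta)\ge1-6|\theta|$ everywhere. Every minimizer of $\bar f_n$ therefore has $|\theta|\ge t_i/6\ge c_n$.

Also, $\tilde f_n(t_{i'})=\bar Y_n+t_{i'}>0$ and $\tilde f_n(1)=\bar Y_n-1\le0$. So $\tilde f_n$ has a root in $[t_{i'},1]\subset[c_n,1]$.

**(b)** Let $X$ be uniform on $\{1,\dots,2n\}$. Let $Y=(q_X,0)^\top$, where $q_x=e^{-x}-\frac1{2n}\sum_{i=1}^{2n}e^{-i}$. If the value $x$ occurs $N_x$ times in the sample, the sample mean of $q_X$ is

$$\bar q=\sum_{x=1}^{2n}\frac{2N_x-1}{2n}\,e^{-x}\in(-1,1).$$

Since $e$ is transcendental, $\bar q$ is nonzero and determines the counts $N_x$.

For each attainable value $t$ of $\bar q$, choose a set $A_t\subset\{1,\dots,2n\}$ of size $n$ that contains the corresponding observed values. Put $\varphi(x,t)=1$ for $x\in A_t$ and $\varphi(x,t)=-1$ otherwise. Put $\varphi(x,0)=0$. Interpolate linearly between these finitely many nodes, and extend by constants. Then $|\varphi|\le1$ and $\mathbb E\varphi(X,t)=0$ for every $t$. Define

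$$h(X;\theta)=\big([\theta]_1,\ [\theta]_2-\varphi(X,[\theta]_1)\big)^\top.$$

We have $\mathbb ER(\theta)=-\theta$ and

$$2\bar f(\theta)=\mathbb Eq_X^2+\|\theta\|^2+\mathbb E\varphi(X,[\theta]_1)^2,$$

so $\bar\theta^*=0$. The first sample equation forces $[\theta]_1=\bar q$, and the second then forces $[\theta]_2=1$.

For the scalar signed residual, $M\le1$ and $a(r)=r/\sqrt2$ on $[0,\bar r]$. Theorem 2 gives $\mathbb Ed_n^2\le60/n$. ∎
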